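# Entropy tensorization for the hard-core model beyond uniqueness, with logarithmic degree dependence on random regular graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a graph have maximum degree $\Delta$ and least adjacency eigenvalue $-\alpha<-1$. For the hard-core model with $\lambda(\alpha-1)\le1-\delta$, we determine the log-Sobolev constant up to a factor $O(1/\delta)$ in terms of the occupation probabilities of the unpinned measure. We also lower the approximate tensorization of entropy (ATE) constant of [1] from $\exp(O_\delta(\Delta/(\alpha-1)))$ to $O_\delta(1+\lambda\Delta)$. For fixed $\Delta\ge3$ and $\lambda\le(1-\delta)/(2\sqrt{\Delta-1}-1)$, a random $\Delta$-regular graph has ATE constant $O(\delta^{-1}\log\Delta)$ with high probability, in place of $\exp(O_\delta(\sqrt\Delta))$. Glauber dynamics on it therefore mixes in $O(\delta^{-1}\log\Delta\cdot n\log n)$ steps from any start. For general graphs, the eigenvalue condition cannot be relaxed to $\lambda\alpha\le1+\varepsilon$.

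## 1 Introduction

For a graph $G=(V,E)$ and a fugacity $\lambda>0$, the hard-core measure gives each independent set $S$ the probability
$$\mu_{G,\lambda}(S)=\lambda^{|S|}/Z(G),$$
where $Z(G)$ normalizes. Glauber dynamics samples from it by repeatedly resampling a uniformly random vertex. At a fixed distance below the uniqueness threshold $\lambda_c(\Delta)\sim e/\Delta$, the chain mixes in $O(n\log n)$ steps on all graphs of maximum degree $\Delta$ [2, 3, 4].

Write $\alpha=-\lambda_{\min}(A_G)$. Chen, Chen, Chen, Yin and Zhang [5] proved a Poincaré inequality whenever $\lambda(\alpha-1)\le1-\delta$; see [6] for a second proof. On random regular graphs this allows $\lambda$ of order $\Delta^{-1/2}$. Under the same condition, [1] proved ATE with constant $\exp(O_\delta(\Delta/(\alpha-1)))$ and asked whether polynomial dependence on $\Delta$ is possible.

Several recent works are related. Chen and Wang [7] prove a modified log-Sobolev inequality for ultra-log-concave measures, which correspond to $\delta=1$. Miao and Yin [8] obtain near-linear mixing for matchings from a log-Sobolev criterion based on spectral stability and low-degree approximation. Tensorization criteria for unbounded degree appear in [9, 10], and samplers for the whole non-reconstruction regime in [11, 12].

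We answer the question of [1], and on random regular graphs we reduce the dependence to a logarithm. For $X\sim\mu$, the relevant parameter is
$$\Lambda(\mu)=\max_{T}\frac1{|T|}\log\frac1{\mu(T\subseteq X)},$$
where $T$ ranges over the nonempty sets in the support. The ATE and log-Sobolev constants $C_{\rm AT}$ and $C_{\rm LS}$ are defined in Section 2. We write $T_{\rm mix}$ for the worst-start mixing time of discrete-time Glauber dynamics at total-variation distance $1/4$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Theorem 1.1 (Hard-core log-Sobolev inequality and ATE).** *Let $\delta\in(0,1)$, and let $G$ have $n$ vertices, maximum degree $\Delta$ and $\alpha>1$. Suppose that $\lambda(\alpha-1)\le1-\delta$. Then $\mu=\mu_{G,\lambda}$ and $\Lambda=\Lambda(\mu)$ satisfy*
$$\Lambda\le C_{\rm LS}(\mu)\le O(\Lambda/\delta),\tag{1}$$
$$\frac{\Lambda}{\log(1+1/\lambda)}\le C_{\rm AT}(\mu)\le O\Big(\frac1\delta\min\Big\{\Lambda,\ 1+\lambda\Delta\log\frac e\delta\Big\}\Big),\tag{2}$$
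*and $T_{\rm mix}=O(C_{\rm AT}(\mu)\,n\log n)$.*

With $x=\Delta/(\alpha-1)$, this replaces the bound $\exp(O_\delta(x))$ of [1] by $O_\delta(x)$ on every graph.

**Theorem 1.2 (Random regular graphs).** *Fix $\Delta\ge3$, $\delta\in(0,1)$ and*
$$0<\lambda\le\frac{1-\delta}{2\sqrt{\Delta-1}-1}.$$
*Let $G$ be a uniformly random $\Delta$-regular graph on $n$ vertices. With probability $1-o(1)$ as $n\to\infty$, we have $\Lambda(\mu_{G,\lambda})=\Theta(\log(\Delta/\lambda))$ and*
$$C_{\rm AT}(\mu_{G,\lambda})=O\Big(\frac{\log\Delta}{\delta}\Big),\qquad T_{\rm mix}=O\Big(\frac{\log\Delta}{\delta}\,n\log n\Big).$$

No bound that is uniform over pinnings can give Theorem 1.2. A random regular graph can be pinned down to a star, where $\Lambda\ge\Delta\log(1+\lambda)$. For $\lambda\asymp\Delta^{-1/2}$, that pinning has $C_{\rm LS}=\Omega(\sqrt\Delta)$ and $C_{\rm AT}=\Omega(\sqrt\Delta/\log\Delta)$.

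The fugacity range in Theorem 1.1 is that of [1, 5]. For general graphs it cannot be enlarged by a constant factor.

**Proposition 1.3 (Sharpness of the condition).** *For every $\varepsilon>0$ there are $c>0$ and a sequence of graphs and fugacities with $n\to\infty$, $\lambda\alpha\le1+\varepsilon$, $\lambda\Delta=O_\varepsilon(1)$ and $T_{\rm mix}\ge\exp(n^c)$.*

The key estimate is a hypercontractive inequality for thinning. The log-Sobolev constants of pinned measures enter it only through the thinning rate, so they enter the final bound only through a logarithm. The idea of passing directly from spectral stability to a log-Sobolev inequality comes from [8], and we claim no novelty for a bound in terms of the smallest marginal over all pinnings. What is needed here is a bound in terms of $\Lambda(\mu)$ itself.

Section 2 proves the general inequality, and Section 3 applies it. Appendix A proves the bound linear in $\lambda\Delta$, and Appendix B proves Proposition 1.3.

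## 2 Log-Sobolev inequalities via thinning

### 2.1 Notation and the spectral input

Let $\mu$ have downward closed support $\Omega\subseteq2^{[n]}$, and let $X\sim\mu$. We write $S+i$ and $S-i$ for adding and removing an element. For $T\in\Omega$ put $m(T)=\mu(T\subseteq X)$. The *link* $\mu^T$ is the law of $X\setminus T$ given $T\subseteq X$. On its support define
$$\nabla_Tg(S)=\sum_{A\subseteq T}(-1)^{|T\setminus A|}g(S\cup A).$$
Set $\Lambda^*(\mu)=\max_{T\in\Omega}\Lambda(\mu^T)$, with $\Lambda=0$ for the point mass at $\emptyset$. The tilt $\theta*\mu$ is proportional to $\theta^{|S|}\mu(S)$. The *thinning* $Y_t$ keeps each element of $X$ independently with probability $t$.

Let $\operatorname{Ent}_\mu f=\mu[f\log f]-\mu[f]\log\mu[f]$, and let $\operatorname{Ent}_i$ be the entropy conditional on all coordinates except $i$. Put
$$\mathcal E_\mu(g)=\mathbb E\sum_{i\in X}\big(g(X)-g(X-i)\big)^2 .$$

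**Definition 2.1 (Entropy constants).** $C_{\rm AT}(\mu)$ and $C_{\rm LS}(\mu)$ are the smallest nonnegative constants such that, for all $f\ge0$ and all $g$,
$$\operatorname{Ent}_\mu f\le C_{\rm AT}(\mu)\sum_i\mu[\operatorname{Ent}_if],\qquad \operatorname{Ent}_\mu(g^2)\le C_{\rm LS}(\mu)\,\mathcal E_\mu(g).$$

Both are finite, because $\Omega$ is finite and connected. For any probability measure $\pi$, Jensen's inequality under the law proportional to $h^2\pi$ gives
$$\operatorname{Ent}_\pi(h^2)\ge\pi[h^2]\log\frac{\pi[h^2]}{\pi[|h|]^2}\ge\operatorname{Var}_\pi|h|.\tag{3}$$

**Definition 2.2 (Spectral stability).** We call $\mu$ *$\delta$-stable* if, for all $S\in\Omega$ and $\theta\in(0,1)$, the measure $\theta*\mu^S$ and its vector $p$ of marginals satisfy
$$\operatorname{Cov}(\theta*\mu^S)\preceq\frac{\operatorname{diag}(p)}{1-(1-\delta)\theta}.$$

**Proposition 2.3 ([5, Example 1.12, Theorem 1.14 and (7)]).** *If $\lambda(\alpha-1)\le1-\delta$, then $\mu=\mu_{G,\lambda}$ is $\delta$-stable, and $\operatorname{Var}_\mu g\le\mathcal E_\mu(g)/\delta$ for all $g$.*

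By interlacing, the hypothesis passes to induced subgraphs.

### 2.2 The log-Sobolev theorem

**Theorem 2.4.** *Suppose that $\mu$ is $\delta$-stable and that $\mu(S+i)\le3\mu(S)$ for all $S$ and $i$. Then*
$$\Lambda(\mu)\le C_{\rm LS}(\mu)\le\frac2\delta\Big(\Lambda(\mu)+\log\big(1+\Lambda^*(\mu)\big)+5\Big).$$

The proof compares a lower and an upper bound on
$$H_g(t)=\mathbb E\big[\mathbb E[g(X)\mid Y_t]^2\big].$$

**Lemma 2.5 (Approximate log-convexity).** *Let $\mu$ be $\delta$-stable, $M>0$ and $\rho=1/(1+M)$. For every nonzero $g\ge0$,*
$$\log\frac{\mu[g^2]}{H_g(\rho)}\le\frac{\log(1+\delta M)}{\delta}\cdot\frac{\mathcal E_\mu(g)}{\mu[g^2]}.$$

*Proof.* Put $\gamma=1-\delta$. The function $H=H_g$ is positive and smooth on $(0,1]$. Dots denote derivatives in $\log t$.

Fix $t$, let $\pi$ be the law of $Y_t$, and let $u(S)=\mathbb E[g(X)\mid Y_t=S]$. For distinct $i,j\notin S$ set
$$r_i(S)=\frac{\pi(S+i)}{\pi(S)},\qquad r_{ij}(S)=\frac{\pi(S+i+j)}{\pi(S)},$$
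and let all other $r_i,r_{ij}$ be zero. Write $W_{ij}=r_ir_j-r_{ij}$, $a_i=\nabla_{\{i\}}u$ and $c_{ij}=\nabla_{\{i,j\}}u$, with undefined differences set to zero. Put
$$E=\pi\Big[\sum_ir_ia_i^2\Big]=\mathcal E_\pi(u),\qquad P=\pi[a^{\top}Wa],\qquad Q=\pi\Big[\sum_{i,j}r_{ij}c_{ij}^2\Big].$$

Let $D=\sum_iD_i$, where $D_i\varphi(S)=\varphi(S-i)-\varphi(S)$. Run the deletion process with generator $D$ for time $s$, starting from $Y_t$. The result $Y'$ is a thinning of $X$ with parameter $te^{-s}$. Hence, with $\xi=u(Y_t)-u(Y')$,
$$H(t)-H(te^{-s})=\mathbb E[\xi^2]-\mathbb E\big[\mathbb E[\xi\mid Y']^2\big].$$
We expand both terms in $s$. Since $D^2=\sum_{i\ne j}D_iD_j-D$ and
$$(a_i+a_j+c_{ij})^2-(a_i+c_{ij})^2-(a_j+c_{ij})^2=2a_ia_j-c_{ij}^2,$$
the first term is
$$\mathbb E[\xi^2]=sE+\frac{s^2}2\Big(2\pi\Big[\sum_{i,j}r_{ij}a_ia_j\Big]-Q-E\Big)+o(s^2).$$
For the second, $\mathbb E[\xi\mid Y'=S]=s\,Bu(S)+o(s)$, where $Bu=\sum_ir_ia_i$. Therefore
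$$\dot H=E,\qquad\ddot H=E+Q+2P.\tag{4}$$

The operator $\mathcal L=B+D$ is reversible for $\pi$, and $E=-\pi[u\mathcal Lu]$. Reindexing the sums gives
$$\pi[(Du)^2]=E+\pi\Big[\sum_{i,j}r_{ij}(a_i+c_{ij})(a_j+c_{ij})\Big],\qquad \pi[Bu\,Du]=-\pi\Big[\sum_{i,j}r_{ij}a_i(a_j+c_{ij})\Big].$$
These yield the Bochner identity $\pi[(\mathcal Lu)^2]=E+Q+P$, as in [13, 6]. By (4) and Cauchy–Schwarz,
$$\ddot H\ge\dot H^2/H+P.\tag{5}$$

For $t<1$, the law of $X\setminus S$ given $Y_t=S$ is $(1-t)*\mu^S$. If $p$ is its vector of marginals, then $r=\frac t{1-t}p$, and stability gives
$$W=\Big(\frac t{1-t}\Big)^2\Big(\operatorname{diag}(p)-\operatorname{Cov}\big((1-t)*\mu^S\big)\Big)\succeq-\frac{\gamma t}{\delta+\gamma t}\operatorname{diag}(r).$$
Thus $P\ge-\frac{\gamma t}{\delta+\gamma t}\dot H$, and (5) shows that $(\delta+\gamma t)\dot H/H$ is nondecreasing. Its value at $t=1$ is $\mathcal E_\mu(g)/\mu[g^2]$. The lemma follows from
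$$\int_\rho^1\frac{dt}{t(\delta+\gamma t)}=\frac{\log(1+\delta M)}\delta.\qquad\square$$

The next lemma bounds a fourth moment through derivatives of all orders, in the spirit of global hypercontractivity for product measures [14].

**Lemma 2.6 (Hypercontractivity of thinning).** *Suppose that $\mu(S+i)\le3\mu(S)$ for all $S,i$, and that $C_{\rm LS}(\mu^T)\le K$ for all $T\in\Omega$, where $K>0$. Let $M=4eKe^{\Lambda(\mu)}$ and $\rho=1/(1+M)$. Then, for every $g$,*
$$H_g(\rho)\le e^{1/2}\|g\|_{L^{4/3}(\mu)}^2 .$$

*Proof.* For a function $F$ define
$$a_j=\sum_{|T|=j}m(T)\,\mu^T[(\nabla_TF)^2],\qquad b_j=\sum_{|T|=j}m(T)\,\mu^T[|\nabla_TF|]^2 .$$
We first show that
$$\mu[F^2]\le e\max_{j\ge0}(eK)^jb_j.\tag{6}$$
We have $\sum_{|T|=j}m(T)\mathcal E_{\mu^T}(\nabla_TF)=(j+1)a_{j+1}$. The log-Sobolev inequality in each link, (3) and the log-sum inequality therefore give
$$K(j+1)a_{j+1}\ge a_j\log(a_j/b_j).$$
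Suppose that (6) fails, so that $a_0>0$. If $a_j\ge K^{-j}a_0$, then $a_j/b_j\ge e^{j+1}$, and so $a_{j+1}\ge a_j/K$. By induction every $a_j$ is positive. This contradicts $a_{n+1}=0$ and proves (6).

Now take $F=h^2$, and put $w_A^2=m(A)\mu^A[(\nabla_Ah)^2]$. The product rule reads
$$\nabla_T(h^2)(S)=\sum_{A\subseteq T}\nabla_Ah\big(S\cup(T\setminus A)\big)\,\nabla_{T\setminus A}h(S).$$
Sum absolute values against $\mu(S\cup T)$. Cauchy–Schwarz and $\mu(S\cup T)\le3^{|A|}\mu(S\cup(T\setminus A))$ give
$$m(T)\,\mu^T[|\nabla_T(h^2)|]\le\sum_{A\subseteq T}3^{|A|/2}w_Aw_{T\setminus A}\le\Big(4^{|T|}\sum_{A\subseteq T}w_A^2w_{T\setminus A}^2\Big)^{1/2}.$$
Since $1/m(T)\le e^{\Lambda(\mu)|T|}$, inequality (6) yields
$$\mu[h^4]\le e\Big(\sum_{A\in\Omega}M^{|A|}w_A^2\Big)^2 .\tag{7}$$

Apply this to $h(X)=\mathbb E[\varphi(Y_\rho)\mid X]$, for an arbitrary function $\varphi$. For fixed $X$ and $A\subseteq X$,
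$$\nabla_Ah(X\setminus A)=\rho^{|A|}\,\mathbb E[\nabla_A\varphi(Y_\rho\setminus A)\mid X].$$
Because $M\rho^2=\rho(1-\rho)$, Parseval's identity on the $\rho$-biased cube $2^X$ says that
$$\sum_{A\subseteq X}M^{|A|}\big(\nabla_Ah(X\setminus A)\big)^2=\mathbb E[\varphi(Y_\rho)^2\mid X].$$
Averaging over $X$, the sum in (7) equals $\mathbb E[\varphi(Y_\rho)^2]$. Thus $\varphi\mapsto h$ has norm at most $e^{1/4}$ from $L^2$ to $L^4$. Its adjoint is $g\mapsto\mathbb E[g(X)\mid Y_\rho]$, which proves the lemma. $\square$

*Proof of Theorem 2.4.* The function $g=\mathbf 1\{T\subseteq X\}$ has $\operatorname{Ent}_\mu(g^2)=m(T)\log(1/m(T))$ and $\mathcal E_\mu(g)=|T|m(T)$. This proves the lower bound.

For the upper bound, assume $\Omega\ne\{\emptyset\}$ and let $K=\max_TC_{\rm LS}(\mu^T)$. Take $M$ as in Lemma 2.6, and put $\kappa=\delta^{-1}\log(1+\delta M)$. Hölder's inequality gives $\|g\|_{4/3}^2\le\mu(g\ne0)^{1/2}\mu[g^2]$. The two lemmas then imply, for nonzero $g\ge0$,
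$$\log\frac1{\mu(g\ne0)}\le1+2\kappa\frac{\mathcal E_\mu(g)}{\mu[g^2]}.\tag{8}$$

We apply (8) to tensor powers. The measure $\mu^{\otimes N}$ satisfies the same hypotheses with the same $\delta$, $\Lambda$ and $K$, since log-Sobolev inequalities tensorize. Let $g>0$ with $\mu[g^2]=1$, put $L=\operatorname{Ent}_\mu(g^2)$, and fix $\varepsilon>0$. Define $g_N=\chi\,g^{\otimes N}$, where
$$\chi=\min\Big\{1,\ \frac1\varepsilon\Big(\frac1N\log\big(g^{\otimes N}\big)^2-L+2\varepsilon\Big)_+\Big\}.$$
This function has three properties:

- By Markov's inequality, its support has measure at most $e^{-N(L-2\varepsilon)}$.
- By the law of large numbers under $(g^2\mu)^{\otimes N}$, its second moment tends to $1$.
- Deleting an element changes $\chi$ by $O_{g,\varepsilon}(1/N)$, so $\mathcal E(g_N)^{1/2}\le(N\mathcal E_\mu(g))^{1/2}+o(1)$.

Divide (8) by $N$, and let $N\to\infty$ and then $\varepsilon\to0$. This gives $L\le2\kappa\,\mathcal E_\mu(g)$. A general $g$ is handled by passing to $|g|$ and using continuity. As $4e\le11$, we obtain
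$$\delta\,C_{\rm LS}(\mu)\le2\Lambda(\mu)+2\log(1+11\delta K).\tag{9}$$

The same argument applies to every link, with the same $K$. Hence $k=\delta K$ satisfies $k\le2\Lambda^*+2\log(1+11k)$. Since $2\log(1+11k)\le k/2+6$ for $k\ge0$, we get $k\le4\Lambda^*+12$. Substitute this in (9), and use $133+44\Lambda^*\le e^5(1+\Lambda^*)$. $\square$

## 3 The hard-core model

### 3.1 General graphs

Let $N[T]$ be the closed neighborhood of $T$. For an independent set $T$,
$$m(T)=\lambda^{|T|}\frac{Z(G-N[T])}{Z(G)}\ge\lambda^{|T|}(1+\lambda)^{-(\Delta+1)|T|}.\tag{10}$$
As observed in [1], $\alpha>1$ forces an induced path on three vertices, and hence $\alpha\ge\sqrt2$. Under the hypotheses of Theorem 1.1 we therefore have $\lambda\le3(1-\delta)$.

**Theorem 3.1 (ATE linear in $\lambda\Delta$).** *Under the hypotheses of Theorem 1.1,*
$$C_{\rm AT}(\mu)\le\frac6\delta+\frac{3\lambda\Delta\log(e/\delta)}{\log(1/(1-\delta))}.$$

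The proof is in Appendix A.

*Proof of Theorem 1.1.* Every marginal is at most $\lambda/(1+\lambda)$, so $\Lambda\ge\log(1+1/\lambda)\ge\log\alpha$. An induced star with $k$ leaves has least eigenvalue $-\sqrt k$, so no vertex has more than $\alpha^2$ occupied neighbors. Taking expectations at a vertex of degree $\Delta$ gives $\Delta e^{-\Lambda}\le\alpha^2\le e^{2\Lambda}$. Thus
$$\Lambda\ge\max\{\log(1+1/\lambda),\ \tfrac13\log\Delta\}.\tag{11}$$
Links are hard-core measures on induced subgraphs, so (10) gives $\Lambda^*\le\Lambda+\lambda\Delta$. As $\Delta\ge2$, it follows that $\log(1+\Lambda^*)+5=O(\Lambda)$. Proposition 2.3 and Theorem 2.4 now give (1).

By (3), $\sum_i\mu[\operatorname{Ent}_if]\ge\mathcal E_\mu(\sqrt f)/(1+\lambda)$, so $C_{\rm AT}\le4C_{\rm LS}$. Together with Theorem 3.1, this proves the upper bound in (2). For the lower bound take $f=\mathbf 1\{T\subseteq X\}$, for which $\sum_i\mu[\operatorname{Ent}_if]=|T|m(T)\log(1+1/\lambda)$. In particular $C_{\rm AT}\ge1$.

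ATE implies $T_{\rm mix}\le\lceil nC_{\rm AT}\log(8\log(1/\mu_{\min}))\rceil$; see [2]. Here $\mu_{\min}\ge(\min\{1,\lambda\}/(1+\lambda))^n$, which proves the mixing bound for $\lambda\ge1/(2\Delta)$. For smaller $\lambda$, path coupling gives $O(n\log n)$ directly [15]. $\square$

### 3.2 Random regular graphs

It remains to bound $\Lambda$.

**Proposition 3.2.** *Under the hypotheses of Theorem 1.2, with probability $1-o(1)$ every independent set $T$ satisfies*
$$\log\frac{Z(G)}{Z(G-N[T])}=O(|T|\log\Delta).$$

By (10), in proving this we may assume that $\Delta$ exceeds a large absolute constant. Note that $\lambda\le\Delta^{-1/2}$. Below, $c>0$ and the constants in $O_*(\cdot)$ may depend on $\Delta$ and $\delta$. We write $p_v(H)$ for the marginal of $v$ under $\mu_{H,\lambda}$.

The first lemma uses the argument of Berger, Kenyon, Mossel and Peres [16].

**Lemma 3.3 (Square-summable decay).** *Let $H$ have maximum degree at most $\Delta$ and satisfy $\lambda(-\lambda_{\min}(A_H)-1)\le1-\delta/2$. Let $\mathcal U$ be a list of vertex sets of size $O_*(1)$, all at distance at least $R\ge1$ from $v$, with each vertex in $O_*(1)$ of them. Then*
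$$\sum_{U\in\mathcal U}\big(p_v(H-U)-p_v(H)\big)^2=O_*(e^{-cR}).$$

*Proof.* Let $P_t$ be Glauber dynamics with rate one at each vertex. By Proposition 2.3 its spectral gap is at least $\delta/4$. Let $\mathcal F$ be generated by the spins at distance at least $R$ from $v$, and let $\widetilde P_t$ be the dynamics with those spins frozen.

Couple the two chains using the same start and the same updates. A disagreement at $v$ requires a walk on $R$ vertices, ending at $v$, to be updated in order. This has probability at most $(\Delta t)^R/R!\le e^{-R}$ for $t=R/(e^2\Delta)$. Since $\mathbb E[\widetilde P_tX_v\mid\mathcal F]=\mathbb E[X_v\mid\mathcal F]$,
$$\|\mathbb E[X_v\mid\mathcal F]-p_v(H)\|_2\le e^{-\delta t/4}+e^{-R}\le2e^{-cR}.$$

Let $I_U=\mathbf 1\{X\cap U=\emptyset\}$, $z_U=\operatorname{Cov}(X_v,I_U)$ and $J=\sum_Uz_UI_U$. Proposition 2.3 and the bounded overlaps give $\operatorname{Var}J=O_*(\sum_Uz_U^2)$. As $J$ is $\mathcal F$-measurable,
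$$\sum_Uz_U^2=\operatorname{Cov}(X_v,J)\le2e^{-cR}(\operatorname{Var}J)^{1/2}.$$
Hence $\sum_Uz_U^2=O_*(e^{-2cR})$. Finally, $p_v(H-U)-p_v(H)=z_U/\mathbb E[I_U]$ and $\mathbb E[I_U]\ge(1+\lambda)^{-|U|}$. $\square$

**The random model.** For even $\Delta$, let $G$ be the multigraph generated by $\Delta/2$ independent uniform permutations. For odd $\Delta$, let it be the union of $\Delta$ independent uniform perfect matchings. Edges remember their generator and, for permutations, their direction. By contiguity, a graph property that holds with probability $1-o(1)$ in this model also does so for the uniform simple $\Delta$-regular graph [17, 18].

Let $G^\circ$ be the subgraph induced on the vertices that meet no loop or repeated edge. Put $R=\lceil(\log\log n)^2\rceil$. Let $w$ be the Lambert function, and set $\Psi=w+w^2/2$, so that $y\Psi'(y)=w(y)$.

Fix $\alpha_0\in(2\sqrt{\Delta-1},2\sqrt\Delta)$ with $\lambda(\alpha_0-1)\le1-\delta/2$. The following hold with probability $1-o(1)$.

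* **(G1)** All eigenvalues of $G$ other than the largest have modulus at most $\alpha_0$.
* **(G2)** Every ball of radius $R$ spans at most one cycle.
* **(G3)** Independent sets of $G^\circ$ have size at most $2n\log\Delta/\Delta$, and $\log Z(G^\circ)\le\frac n\Delta\Psi(\lambda\Delta)+o(n)$.
* **(G4)** If $|T|=yn/\Delta$ with $\frac14\le y\le\frac1{20}\log\Delta$, then $|V\setminus N[T]|\ge ne^{-2y}/4$.

Friedman [19, Theorems 1.1 and 1.3] proves that (G1) fails in these models with probability $O_*(n^{-\tau})$, where $\tau\ge\lceil(\sqrt{\Delta-1}+1)/2\rceil-1$. For large $\Delta$ this is $O_*(n^{-3})$, and we will use that rate.

A violation of (G2) gives a subgraph formed by two cycles that intersect or are joined by a path, with $O(R)$ vertices. The expected number of these is $n^{-1+o(1)}$.

For (G3), a fixed $k$-set spans no edge with probability at most $\exp(-\Delta k(k-1)/(2n))$. Both claims follow from Markov's inequality, using
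$$\max_{a>0}\{a\log(e\lambda/a)-\Delta a^2/2\}=\Psi(\lambda\Delta)/\Delta.$$

For (G4), condition on the edges inside $T$. Then $N[T]\setminus T$ is a union of $\Delta$ independent uniform subsets of $V\setminus T$, each of a given size at most $|T|$. The indicators of being outside $N[T]$ are negatively associated, and their sum has mean at least $ne^{-2y}/2$. The Chernoff bound [20] gives failure probability at most $\exp(-n\Delta^{-1/10}/16)$. There are only $\exp(O(n\log^2\Delta/\Delta))$ choices of $T$.

**Lemma 3.4 (Uniform marginal bound).** *With probability $1-o(1)$, if $G$ is simple then $p_v(G)\le\bar p:=17\log\Delta/\Delta$ for every $v$.*

*Proof.* Fix $v$, and put $F(G)=p_v(G^\circ)$, with $F=0$ if $v\notin G^\circ$. Symmetry and (G3) give $\mathbb E[F]\le3\log\Delta/\Delta$. Expose the set $\beta$ of edges having an endpoint at distance less than $R$ from $v$. It has $n^{o(1)}$ edges. By (G2), it suffices to treat simple $\beta$ with at most one cycle. A *switching* rewires two edges of the same generator, preserving the form of that generator.

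*Step 1: the conditional mean.* Let $\beta_0$ be a tree containing $v$, with $n^{o(1)}$ edges. Consider its distinct copies under vertex relabelings that fix $v$. The events that $G$ contains these copies are disjoint, and their union has probability $1-o(1)$. They all give $F$ the same conditional mean. Hence $\mathbb E[F\mid\beta_0\subseteq G]\le4\log\Delta/\Delta$.

If $\beta$ has a cycle, remove from it a cycle edge not incident to $v$, leaving a tree $\beta_0$. Sample $G$ conditioned on containing $\beta_0$, and insert the missing edge by a switching if necessary. The result has the law of $G$ conditioned on $\beta$. Now $F=\lambda Z(G^\circ-N[v])/Z(G^\circ)$, and deleting the at most four endpoints of the switching changes each partition function by a factor at most $(1+\lambda)^4$. So $F$ changes by a factor at most $(1+\lambda)^8\le2$.

In both cases, Markov's inequality gives $\mathbb P(F>m\mid\beta)\le1/2$ for $m=16\log\Delta/\Delta$.

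*Step 2: the effect of distant switchings.* Suppose that $G$ satisfies (G1), and that $G'$ arises by switching edges $e,e'\notin\beta$. Condition the hard-core measure of $G'^\circ$ on the endpoints of $e$ and $e'$. This writes $F(G')$ as a convex combination of numbers $p_v(G^\circ-U-U')$, with $U\subseteq N_G[e]$ and $U'\subseteq N_G[e']$. These sets are at distance at least $R-1$ from $v$.

Split the difference from $F(G)$ as
$$\big(p_v(G^\circ-U)-p_v(G^\circ)\big)+\big(p_v(G^\circ-U-U')-p_v(G^\circ-U)\big).$$
Sum the squares of the first bracket over $(e,U)$ using Lemma 3.3 in $G^\circ$. Sum those of the second over $(e',U')$ using the lemma in $G^\circ-U$. In each case the remaining index has $O_*(n)$ values, so
$$\sum_{G'}\big(F(G')-F(G)\big)^2=O_*(ne^{-cR}).\tag{12}$$

*Step 3: concentration.* Given $\beta$, the unexposed parts of the generators are independent uniform bijections or matchings on $(1-o(1))n$ points. Random transpositions on $N$ points, each applied at rate one, have spectral gap $N$ [21]. Projecting to matchings where needed and tensorizing, every function $\varphi$ satisfies
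$$\operatorname{Var}(\varphi\mid\beta)\le\frac{O(1)}n\,\mathbb E\Big[\sum_{G'}\big(\varphi(G)-\varphi(G')\big)_+^2\ \Big|\ \beta\Big].$$
Let $\eta=(\log n)^{-2}$ and $q_k=\mathbb P(F>m+k\eta\mid\beta)$. Take $\varphi=\min\{1,(F-m-k\eta)_+/\eta\}$. It vanishes with probability at least $1/2$, so its variance is at least $q_{k+1}/2$.

The inner sum vanishes unless $F>m+k\eta$. It is $O_*(n\eta^{-2}e^{-cR})=o(n)$ under (G1), by (12), and it is $O_*(n^2)$ always. For large $n$, therefore,
$$q_{k+1}\le\tfrac12q_k+O_*(n)\,\mathbb P(\text{(G1) fails}\mid\beta).$$
Iterate up to $k=\lceil2\log_2n\rceil$, for which $k\eta=o(1)$, and average over $\beta$. The probability that $\beta$ has the stated form and $F>\bar p$ is $O_*(n^{-2})$. A union bound over $v$ completes the proof. $\square$

For large $T$ we use a theorem of Davies, Jenssen, Perkins and Roberts [22]: a triangle-free graph $H$ of maximum degree at most $d$ satisfies
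$$\log Z(H)\ge\frac{|V(H)|}{d}\,\Psi\big(d\log(1+\lambda)\big).\tag{13}$$
The right side decreases in $d$, so $d$ need not be an integer.

*Proof of Proposition 3.2.* Let $G$ be simple and satisfy (G1)–(G4) and the conclusion of Lemma 3.4. By (G1), every $U\subseteq V$ satisfies
$$\sum_v\big(|N(v)\cap U|-\Delta|U|/n\big)^2\le4\Delta|U|.\tag{14}$$
Call a cycle *short* if its length is at most $R$. By (G2), each closed neighborhood contains at most three vertices on short cycles. Put $B=N[T]$ and $y=\Delta|T|/n$, so that $|B|\le2yn$.

*Case 1: $y\le1/(2\log\Delta)$.* Given $X\setminus B$, the set $B$ is vacant with probability at least $e^{-\lambda k}$, where $k$ counts its vertices with no neighbor in $X\setminus B$. Jensen's inequality gives
$$\log\frac{Z(G)}{Z(G-B)}\le\lambda\sum_{j\in B}\mu\big(N(j)\setminus B\text{ is vacant}\big).\tag{15}$$
At most $3|T|$ vertices of $B$ lie on short cycles. By (14), at most $8|T|\log^2\Delta$ have more than $2\Delta/\log\Delta$ neighbors in $B$. As $\lambda\le\Delta^{-1/2}$, these two classes contribute $O(|T|)$ to (15).

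Let $j\in B$ be any other vertex. Its neighbors are at mutual distance at least $R-1$ in $G-j$. For $u\in N(j)$ and $U\subseteq N(j)-u$, Lemma 3.3 gives
$$p_u(G-j-U)\le p_u(G-j)+o(1)\le(1+\lambda)\bar p+o(1)\le2\bar p.$$
Starting from the event that $N(j)\setminus B$ is vacant, require $j$ to be vacant, and then each of its neighbors in $B$ in turn. This shows
$$\frac{p_j(G)}\lambda=\mu\big(N[j]\text{ is vacant}\big)\ge\frac{(1-2\bar p)^{2\Delta/\log\Delta}}{1+\lambda}\,\mu\big(N(j)\setminus B\text{ is vacant}\big).$$
The prefactor is bounded below by an absolute constant, so $j$ contributes $O(\bar p)$ to (15). The total is $O(|T|+\bar p|B|)=O(|T|\log\Delta)$.

*Case 2: $1/(2\log\Delta)<y\le\frac1{20}\log\Delta$.* Let $\sigma=1-|B|/n$. Using $\sigma\ge1-2y$ for $y\le1/4$ and (G4) otherwise, we get $\sigma\ge e^{-8y}$ and $\sigma\ge\Delta^{-1/8}$.

From $G-B$ delete all vertices on triangles and all vertices of degree above $d=\sigma\Delta+\Delta^{3/4}$. There are at most $3n/\Delta$ of the former and, by (14), at most $4n\Delta^{-1/2}$ of the latter. Apply (13) to the remaining graph, and use $\log(1+\lambda)\ge\lambda e^{-\lambda}$:
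$$\log Z(G-B)\ge\frac n\Delta\big(1-2\Delta^{-1/8}\big)\,\Psi(\sigma e^{-\lambda}\lambda\Delta).$$
We have $w(\lambda\Delta)\le\log\Delta$ and $\Psi(\lambda\Delta)\le\log^2\Delta$. Subtracting from (G3) gives
$$\log\frac{Z(G)}{Z(G-B)}\le\frac n\Delta\Big((8y+\lambda)\log\Delta+2\Delta^{-1/8}\log^2\Delta\Big)+o(n)=O(|T|\log\Delta).$$

*Case 3: $y>\frac1{20}\log\Delta$.* Here $Z(G-B)\ge1$, and (G3) gives $\log Z(G)\le\frac n\Delta\log^2\Delta+o(n)=O(|T|\log\Delta)$. $\square$

*Proof of Theorem 1.2.* For every fixed $\Delta\ge3$, Friedman's theorem [19] shows that with high probability $G$ is connected and $\lambda(\alpha-1)\le1-\delta/2$. It is not a clique, so $\alpha>1$. Proposition 3.2, (10) and (11) give $\Lambda=\Theta(\log(\Delta/\lambda))$.

If $\lambda\ge1/(2\Delta)$, apply Theorem 1.1 with $\delta/2$ and use the first term of the minimum in (2). Otherwise $\lambda(\alpha-1)\le1/2$, and the second term, with $\delta=1/2$, gives $C_{\rm AT}=O(1)$. $\square$

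**Remaining question.** By (1) and (11), the factor $\log\Delta$ is necessary in the log-Sobolev constant. We do not know whether it can be removed from the ATE constant or the mixing time in Theorem 1.2.

## A Approximate tensorization linear in $\lambda\Delta$

We study an extremal function. A maximum principle bounds its ratios from above, an idea used by Salez and Youssef [23] for log-Sobolev extremizers. A nonlinear form of the entropic Bochner method [24] then shows that the function is constant.

Let $K$ be the bound in Theorem 3.1, and put $\gamma=1-\delta$ and $x_*=\gamma^{-1/3}$. Recall that $\lambda\le3\gamma$. For $r\in\{\lambda,-\gamma\}$ define, where $x>0$ and $1+rx>0$,
$$h_r(x)=\frac1r\log\frac{1+rx}{1+r},\qquad\phi_r(x)=x\log x-(1+rx)h_r(x).$$
Then $\phi_r(1)=\phi_r'(1)=0$, and
$$\phi_r''(x)=\frac1{x(1+rx)},\qquad x\phi_r'-\phi_r=h_r,\qquad\phi_r'+rh_r=\log x.\tag{16}$$
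Let $\psi=\phi_{-\gamma}$ on $(0,1]$ and $\psi=K\phi_\lambda$ on $[1,\infty)$. This function is convex and $C^1$. Since $K\ge(1+\lambda)/\delta$, comparing second derivatives gives $0\le\psi\le K\phi_\lambda$. The function $h=x\psi'-\psi$ is strictly increasing and vanishes at $1$. It satisfies
$$h\ge-\gamma^{-1}\log(1/\delta)\ge-\log(e/\delta).$$

**Lemma A.1 (Two scalar inequalities).** *For $0<x\le x_*$,*
$$h(x)\big(\psi'(x)-\gamma h(x)-\log x\big)\ge0.\tag{17}$$
*For $a,b,c>0$ with $a,ac\le x_*$,*
$$b\,h(ac)\big(\psi'(bc)-\psi'(b)\big)\ge h(a)\big(h(bc)-h(b)\big).\tag{18}$$

*Proof.* The second factor in (17) vanishes on $(0,1]$, by (16). On $[1,x_*]$ its derivative is
$$\frac1x\Big(K\frac{1-\gamma x}{1+\lambda x}-1\Big).$$
This is nonnegative, because $1-\gamma x\ge2\delta/3$, $\lambda x\le3$ and $K\ge6/\delta$. So (17) holds.

Next, $h(x)/x$ is nondecreasing on $(0,x_*]$. This is clear where $h\le0$. On $[1,x_*]$ we have $\lambda\le3x^{-3}$, so $\lambda x(x-2)\le1$. Hence
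$$h(x)\le K\frac{x-1}{1+\lambda}\le\frac{Kx}{1+\lambda x}=xh'(x).$$
Since $h'(y)=y\psi''(y)$, the difference of the two sides of (18) is
$$\int_b^{bc}\big(b\,h(ac)-y\,h(a)\big)\psi''(y)\,dy.$$
The bracket is affine in $y$. Its endpoint values are $b(h(ac)-h(a))$ and $b(h(ac)-c\,h(a))$. By the monotonicity of $h(x)$ and $h(x)/x$, both are nonnegative if $c\ge1$ and nonpositive if $c\le1$. So the integral is nonnegative. $\square$

*Proof of Theorem 3.1.* Let $V_S=V\setminus N[S]$. For $f>0$ and $i\in V_S$, put $x_i(S)=f(S+i)/f(S)$. Define
$$\Phi(f)=\sum_S\sum_{i\in V_S}\mu(S+i)f(S)\,\psi(x_i(S)).$$
With $\phi_\lambda$ in place of $\psi$, this sum equals $\sum_i\mu[\operatorname{Ent}_if]$. By homogeneity and continuity, it suffices to prove $\operatorname{Ent}_\mu f\le\Phi(f)$ for positive $f$ with $\mu[f]=1$.

Fix $\eta>0$. Over such functions, maximize
$$\operatorname{Ent}_\mu f-\Phi(f)+\eta\,\mu[\log f].$$
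The entropy is bounded, $\Phi\ge0$, and the last term tends to $-\infty$ at the boundary. So a positive maximizer $f$ exists. Its Lagrange equation is
$$\sum_{k\in S}\psi'(x_k(S-k))-\lambda\sum_{j\in V_S}h(x_j(S))=\log f(S)+\frac\eta{f(S)}+\text{const}.$$
Subtract this from the same equation at $S+i$, where $i\in V_S$:
$$\psi'(x_i(S))-\log x_i(S)+\lambda\sum_{j\in V_S\cap N[i]}h(x_j(S))+U_i(S)=-\eta\,\frac{x_i(S)-1}{f(S+i)},\tag{19}$$
where
$$U_i(S)=\sum_{k\in S}\big[\psi'(x_k(S-k+i))-\psi'(x_k(S-k))\big]-\lambda\sum_{k\in V_{S+i}}\big[h(x_k(S+i))-h(x_k(S))\big].$$

First choose $(S,i)$ maximizing $x=x_i(S)$. The identity
$$\frac{x_k(T+i)}{x_k(T)}=\frac{x_i(T+k)}{x_i(T)}$$
and the monotonicity of $\psi'$ and $h$ show that $U_i(S)\ge0$. If $x>1$, then $\psi'(x)+\lambda h(x)=K\log x$ by (16). So (19) gives $(K-1)\log x\le\lambda\Delta\log(e/\delta)$. By the choice of $K$, every ratio $x_i(S)$ is at most $x_*$.

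Now multiply (19) by $\mu(S+i)f(S)h(x_i(S))$, and sum over $(S,i)$. Group the $U$-terms by triples $(T,i,k)$ with $i\in V_T$ and $k\in V_{T+i}$. Put $a=x_i(T)$, $b=x_k(T)$ and $c=x_i(T+k)/a$. The triple contributes $\mu(T+i+k)f(T)$ times the difference of the two sides of (18), which is nonnegative.

For each $S$, the other terms on the left also have a nonnegative sum. This follows from $\lambda(A_G+I)\succeq-\gamma I$ and (17). Every term on the right is nonpositive, and it vanishes only if $x_i(S)=1$. Hence $f\equiv1$, and the maximum is zero. Letting $\eta\downarrow0$ proves the claim. $\square$

## B Sharpness of the eigenvalue condition

*Proof of Proposition 1.3.* Put $a=1+\varepsilon/2$. We will fix a large integer $s$ and a number $b>0$, and then let $q\to\infty$. Implied constants may depend on $a$, $s$ and $b$. Set
$$d=s^2,\qquad\lambda=bq^{1-d},\qquad J=[q]^d,\qquad I=[q]^s\times\big[\lceil(a/b)q^{d-s}\rceil\big].$$
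The vertex set is $I\sqcup J$. Join two vertices of $J$ if they agree in some coordinate. Join a vertex of $I$ to a vertex of $J$ if they agree in one of the first $s$ coordinates. Then $n=O(q^d)$, $\lambda\Delta=O(1)$ and $\lambda|I|/q\to a$.

Let $\widehat A$ be the matrix that counts these agreements, with zero block on $I\times I$. The absolute row sums of $\widehat A-A_G$ are $O(q^{d-2})$. For $u\in\mathbb R^I$ and $v\in\mathbb R^J$, let $U_k,V_k\in\mathbb R^q$ be their sums over the fibers of coordinate $k$. Write $U_k=\bar U+U_k'$ and $V_k=\bar V+V_k'$, where the primed vectors have mean zero. The constant vectors $\bar U,\bar V$ do not depend on $k$. The quadratic form of $\widehat A$ at $(u,v)$ is
$$d|\bar V|^2+2s\langle\bar U,\bar V\rangle+\sum_{k\le d}|V_k'|^2+2\sum_{k\le s}\langle U_k',V_k'\rangle\ge-|\bar U|^2-\sum_{k\le s}|U_k'|^2\ge-\frac{|I|}q|u|^2 .$$
The first step uses $d=s^2$, and the second is Bessel's inequality. Hence $\lambda\alpha\le a+o(1)$.

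The independent sets with exactly $k$ vertices in $J$ have total weight
$$Z_k=\frac{\lambda^k}{k!}\big(q(q-1)\cdots(q-k+1)\big)^d(1+\lambda)^{|I|(1-k/q)^s}.$$
For fixed $\rho\in[0,1)$, the quantity $q^{-1}\log Z_{\lfloor\rho q\rfloor}$ therefore converges to
$$F(\rho)=\rho\log\frac{eb}\rho+F_1(\rho),\qquad F_1(\rho)=d\int_0^\rho\log(1-y)\,dy+a(1-\rho)^s.$$
Take $\rho=s^{-3/2}$. As $s\to\infty$, we have $F_1''=(a-1+o(1))s^2$ uniformly on $[0,2\rho]$. So, for large $s$ and every $b$,
$$F(0)+F(2\rho)-2F(\rho)=\frac{a-1+o(1)}s-\frac{2\log2}{s^{3/2}}>0.$$
Choose $b$ so that $F(2\rho)=F(0)$. Then $F(\rho)$ is strictly smaller than both.

With $k=\lfloor\rho q\rfloor$, each of the events $\{|X\cap J|<k\}$ and $\{|X\cap J|>k\}$ is thus $e^{\Omega(q)}$ times likelier than $\{|X\cap J|=k\}$. One of them has probability at most $1/2$, and Glauber dynamics can leave it only by entering $\{|X\cap J|=k\}$. The bottleneck bound [15] gives $T_{\rm mix}\ge e^{\Omega(q)}=\exp(\Omega(n^{1/d}))$. $\square$
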